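# Dormancy in Evolutionary Games: An Eigenvalue Condition for Global Convergence to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract—** Anticipation, or derivative action, can make a mixed Nash equilibrium locally stable under replicator dynamics. We ask whether natural selection can achieve this without foresight, and whether convergence can be global. We let individuals enter and leave a seed bank at fixed rates that are the same for all strategies. Suppose that the game has a regular Nash equilibrium. Suppose also that, at every state, the replicator Jacobian restricted to the strategies present has no real eigenvalue above their largest excess payoff. We prove that an explicit seed bank, with a high enough dormancy rate and enough compartments, drives every solution containing all strategies to the exact equilibrium. The eigenvalue condition holds in contractive games, in the games of Shapley and Jordan, and in cyclically symmetric single population rock-paper-scissors when a win is worth at least half a loss. When a win is worth less than a loss, we show that derivative action never converges globally. Finally, for a fixed interaction matrix, seed banks give convergence to a common limit for almost all baseline fitnesses if and only if the equilibrium is unique for almost all baseline fitnesses.

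## I. NATURAL SELECTION AND LEAD COMPENSATION

In an evolutionary game, the fitness of a strategy depends on the composition of the population, and fitter strategies spread. A Nash equilibrium is a composition at which no strategy, present or absent, has an advantage. A basic question is whether selection leads there [17].

Often it does not. Replicator dynamics can spiral toward extinction [17] or behave chaotically [23]. The games of Shapley [26] and Jordan [19] are the classical examples of non-convergence, and the latter underlies an impossibility theorem for uncoupled dynamics without auxiliary states [15].

Arslan and Shamma [3], building on [25], showed that lead compensation can restore local stability. Players respond to a forecast of the state, and this damps oscillations, although it cannot remove a positive real eigenvalue. They left two questions open. One is global stability. The other is whether such dynamics describe any natural evolutionary process.

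The local theory has since been developed in depth [2], [27]. Global results for these dynamics and their relatives rest on contractive, nearly contractive, or potential structure [1], [7], [8], [16], [18]. Random search procedures converge in generic games [10], but they are not models of selection.

This paper approaches both questions through *dormancy*. Many plants and microbes spend long periods as seeds or spores, sheltered from competition. Hadeler [13] showed that a quiescent phase can locally stabilize an oscillatory equilibrium. Games with seed banks have been studied under weak selection [24], and damping by heterogeneous adaptation rates appears in [20]. We obtain the following results.

- At an interior equilibrium, one dormant compartment has the same linearized spectrum as derivative action, up to a change of time unit.
- Under an eigenvalue condition imposed at all states, a seed bank with a high dormancy rate and many compartments makes a regular equilibrium attract every solution that contains all strategies (Theorem 1). The system is autonomous and finite dimensional, and it has no mutation or payoff smoothing. The equilibrium may lie on the boundary.
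- The condition holds in the single population example of [3], where no choice of derivative action gives global convergence (Theorem 2).
- For matrix games with generic baseline fitnesses, we determine exactly which interaction matrices admit global convergence to a common limit (Theorem 3).

To our knowledge, Theorem 1 is the first general criterion under which selection with strategy-independent dormancy converges globally in games with neither contractive nor potential structure. It does not cover all games. It is also qualitative: we do not estimate the number of compartments, and the longest dormancy time is exponential in that number.

Section II describes the selection models, and Section III adds dormancy. Section IV lists examples. Section V states and proves the convergence theorem. Section VI gives counterexamples, Section VII treats matrix games, and Section VIII concludes.

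## II. MODELS OF SELECTION

There are $n$ strategies, or *types*, partitioned into populations $I_1,\dots,I_m$, where $m\ge1$. The state space is

$$X=\Big\{x\in\mathbb R^n_{\ge0}:\ \sum_{a\in I_i}x_a=1\ \text{ for all } i\Big\}.$$

Selection follows

$$\dot x_a=F_a(x)=x_a\,g_a(x).\tag{1}$$

We call (1) *admissible* if $g$ is continuously differentiable near $X$ and $\sum_{a\in I_i}x_ag_a(x)=0$ on $X$ for each $i$.

*Replicator Dynamics:* Given payoff functions $P_a$, the growth rate of $a\in I_i$ is its excess payoff,
$$g_a(x)=P_a(x)-\sum_{b\in I_i}x_bP_b(x).$$

*Payoff Adjusted Replicator Dynamics:* The excess payoff is divided by the population's average payoff, which is assumed positive.

Define the *gap* $G(x)=\max_a g_a(x)\ge0$. An *equilibrium* is a state with $G(x)=0$. In both models above, these are the Nash equilibria.

A *support* is a set $S$ of types that meets every population. Let $X_S$ be the corresponding closed face of $X$, and let $T_S$ be its tangent space. We view the Jacobian $DF(x)$ as an operator on the tangent space of $X$. If $x$ has support $S$, then $DF(x)$ preserves $T_S$, and we write

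$$J(x)=DF(x)|_{T_S}.$$

The remaining eigenvalues of $DF(x)$ are the numbers $g_a(x)$ for $a\notin S$. An equilibrium $x^*$ is *regular* if $DF(x^*)$ is nonsingular.

Throughout, $|\cdot|$ is the maximum norm. The constant $L$ bounds $|g|$ and the Lipschitz constants of $g$ and $F$ on $X$.

## III. SELECTION WITH DORMANCY

A *seed bank* consists of $N$ compartments. Active individuals enter compartment $k$ at rate $c_k>0$, and its occupants wake at rate $\lambda_k>0$. Only active individuals play the game. Give each compartment its stationary size, and let $y^k\in X$ be its composition. Then

$$\dot x=F(x)+\sum_{k=1}^Nc_k(y^k-x),\qquad \dot y^k=\lambda_k(x-y^k).\tag{2}$$

These exchange terms are standard in population genetics [4], [12]. The rates depend on neither type nor payoff.

The set $X^{N+1}$ is forward invariant, and the rest points are the states $(x,\dots,x)$ with $F(x)=0$. We call a solution *positive* if every type is initially present, either active or dormant. All its coordinates are then positive for $t>0$. A type that is absent everywhere never appears.

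*Relation to Derivative Action:* The anticipatory replicator dynamics of [3] evaluate payoffs at $x+\gamma\dot v$, where $\dot v=\lambda(x-v)$. At an interior equilibrium, each eigenvalue $\mu$ of $J$ produces two eigenvalues $s$ of the linearization, given by

$$s(s+\lambda)=\mu(\kappa s+\lambda),\qquad \kappa=1+\gamma\lambda.$$

For (2) with $N=1$, the corresponding equation is

$$s(s+\lambda_1+c_1)=\mu(s+\lambda_1).$$

Replacing $s$ by $\kappa s$ turns the first equation into the second, with

$$c_1=\gamma\lambda^2/\kappa^2,\qquad \lambda_1=\lambda/\kappa^2.$$

This correspondence is a bijection between positive parameter pairs. The linear stability theory of anticipatory replicator dynamics is therefore exactly that of one dormant compartment. The two models differ away from equilibrium.

*Graded Seed Banks:* We will use a total dormancy rate $C$, divided equally among compartments with geometrically increasing residence times:

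$$c_k=c=C/N,\qquad \lambda_k=c\,4^{-k}.\tag{3}$$

## IV. EXAMPLES

The following games each have the uniform state as their unique equilibrium. Standard replicator dynamics fail to make it asymptotically stable. Indices are taken modulo 3.

*Two-Player Rock-Paper-Scissors:* Wins pay $1$, losses pay $-1$, and ties pay $1/2$ to one player and $-1/2$ to the other. This is the chaotic example of [23].

*Jordan's Game:* Three players have two actions each. Player $i$ receives $1$ for mismatching player $i+1$, and $0$ otherwise.

*Shapley's Game:* Two players use mixed strategies $p$ and $q$ on three actions. Action $i$ pays $q_i$ to the first player and $p_{i-1}$ to the second.

*Single Population Rock-Paper-Scissors:* The payoffs are

$$P_a(x)=(1-\alpha)x_{a+1}-x_{a-1},\qquad 0<\alpha<1.\tag{4}$$

Up to an additive constant, the example simulated in [3] is the case $\alpha=1/2$.

We will show that a graded seed bank makes every positive solution converge to equilibrium in the first three games, and in (4) when $\alpha\le1/2$.

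## V. ANALYSIS: CONDITIONS FOR GLOBAL CONVERGENCE TO NASH EQUILIBRIUM

*Theorem 1:* Let (1) be admissible, fix $C\ge L+1$, and consider (2) with the rates (3). Assume that one of the following holds.

- **H1:** For every $x\in X$, $J(x)$ has no real eigenvalue greater than $\max_{a:\,x_a>0}g_a(x)$.
- **H2:** For every $x\in X$, $J(x)$ has no positive real eigenvalue greater than or equal to $G(x)$.

Then:

**(a)** For every $\varepsilon>0$ and all sufficiently large $N$, every positive solution satisfies
$$\limsup_{T\to\infty}\frac1T\int_0^TG(x(t))\,dt\le\varepsilon.$$

**(b)** If $x^*$ is a regular equilibrium, it is the only equilibrium. For all sufficiently large $N$, the point $(x^*,\dots,x^*)$ is locally exponentially stable and attracts every positive solution.

The hypotheses extend the local test of [3]. If $\mu$ exceeds the growth rates of all types present at $x$, then $z=x-F(x)/\mu$ lies in $X$. Thus $x$ is a rest point of $\dot x=F(x)+\mu(z-x)$, that is, a balance between selection and immigration. H1 says that no such balance has a positive real eigenvalue along its face. H2 is strict at the threshold, but it ignores balances that an absent type can invade.

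The proof uses the fact that slow compartments act as a source of immigrants for faster ones. This suppresses oscillations one time scale after another. A linear analogue is the stability criterion for fractional-order systems [21].

The main difficulty is the boundary. The supply of a rare type can be arbitrarily small, and then the balance equation has no uniformly Lipschitz inverse. It also has spurious solutions in which a fit type is missing. We handle these problems with an inequality expressing the storage effect [5] and a pigeonhole argument on the abundances of the types.

### A. Preliminaries

Assume $c\le1/2$, set $\lambda_0=c$, and define

$$e^k=x-y^k,\qquad C_j=c(N-j),\qquad b^j=c\sum_{k>j}y^k,\qquad R_s(x)=sx-F(x).$$

For $0\le j\le N$, equations (2) and (3) give

$$R_{C_j}(x)-b^j=-\dot x-c\sum_{k=1}^je^k,\tag{5}$$

$$|\dot b^j|\le c\lambda_j\max_k|e^k|.\tag{6}$$

Since $\ddot x=(DF-C)\dot x+\dot b^0$ and $C\ge L+1$, we have, almost everywhere,

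$$\frac{d}{dt}|\dot x|\le-|\dot x|+c\max_k|e^k|.\tag{7}$$

Similarly, for any locally Lipschitz curve $\xi$ and any $j\ge1$,

$$\frac{d}{dt}|y^j-\xi|\le\lambda_j\big(|x-\xi|-|y^j-\xi|\big)+|\dot\xi|.\tag{8}$$

We also use the discrete Gronwall inequality. If $Kc\le1/2$, $M\le N$, and $u_1,\dots,u_M,d\ge0$, then

$$u_j\le K\Big(c\sum_{k\le j}u_k+d\Big)\ \ (j\le M)\quad\Longrightarrow\quad u_j\le2Ke^{2KC}d\ \ (j\le M).\tag{9}$$

Indeed, absorbing the term $k=j$ and inducting gives $u_j\le2Kd(1+2Kc)^{j-1}$.

### B. Inverting the Balance Equation

Note that $R_s(x)_a=x_a(s-g_a(x))$. For replicator dynamics, the equation $R_s(x)=b$ describes equilibria of logarithmically perturbed games, as in [14]. Let $\Omega_S(s)$ be the set of states with support $S$ and with $g_a<s$ for all $a\in S$. For full support we write $\Omega(s)$.

*Lemma 1:* Assume H1 or H2. For every $s>0$ and every support $S$, the map $R_s$ is injective on $\{x\in\Omega_S(s):G(x)\le s\}$, and $s$ is not an eigenvalue of $J(x)$ on this set. Moreover, the set of equilibria is connected.

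*Proof:* The eigenvalue statement is immediate from either hypothesis.

Under H1, take any $S$. Under H2, take the full support. The map

$$(s,x)\mapsto(s,R_s(x)/s)$$

is a local diffeomorphism from $\{(s,x):s>0,\ x\in\Omega_S(s)\}$ to $(0,\infty)\times\operatorname{Int}X_S$. It is proper, because a point of $X_S$ with $R_s(x)_a>0$ for all $a\in S$ automatically lies in $\Omega_S(s)$. Hence it is a covering. For $s>L$, the map $R_s$ is injective, so the covering has one sheet. This proves injectivity under H1.

Under either hypothesis, let $\Psi(s,z)$ be the inverse for full support. Each $\Omega(s)$ is homeomorphic to $\operatorname{Int}X$. The equilibrium set equals $\bigcap_{s>0}\overline{\Omega(s)}$, a nested intersection of compact connected sets, and so it is connected.

For injectivity under H2, we use the connected-fiber argument associated with weak univalence [11]. Fix $s>0$ and $z\in X$, and put

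$$Z=\{x\in X:G(x)\le s,\ R_s(x)=sz\}.$$

Then

$$Z=\bigcap_{0<r<s}\overline{\{\Psi(s',z'):|s'-s|<r,\ |z'-z|<r,\ z'\in\operatorname{Int}X\}}.$$

The right side is contained in $Z$ by continuity. For the reverse inclusion, approximate $x\in Z$ by interior points $x^\ell$, and choose $s_\ell>G(x^\ell)$ with $s_\ell\to s$.

It follows that $Z$ is connected. By H2 and the inverse function theorem, the points of $Z$ with any given support form a discrete set. Thus $Z$ is countable and connected, so it is a single point. ∎

*Lemma 2:* Assume H1 or H2. Fix $\varepsilon,\delta>0$ and a support $S$, and let $\sigma(x)=\sum_{a\notin S}x_a$. There are constants $\Lambda,\rho>0$ and, for each $s\in[\varepsilon,C]$, a $\Lambda$-Lipschitz map $\Phi_s:\mathbb R^n\to[0,1]^n$ such that

$$|x-\Phi_s(b)|\le\Lambda\big(|R_s(x)-b|+\sigma(x)+(G(x)-s-\rho)_+\big)\tag{10}$$

whenever $x\in X$ and $b_a\ge\delta$ for all $a\in S$.

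*Proof:* Let $Z_\rho(s)$ be the set of $x\in X_S$ with $G(x)\le s+2\rho$ and $R_s(x)_a\ge\delta/2$ on $S$. We claim that, for some $\rho,\Lambda_0>0$,

$$|x-\tilde x|\le\Lambda_0|R_s(x)-R_s(\tilde x)|\qquad\text{for all } s\in[\varepsilon,C],\ \ x,\tilde x\in Z_\rho(s).$$

Otherwise, take counterexamples with $\rho\to0$ and $\Lambda_0\to\infty$, and pass to a convergent subsequence. The two limit points lie in the set of Lemma 1 and have the same image, so they coincide. The normalized differences then accumulate at a nonzero vector in the kernel of $s-J(x)$. This contradicts Lemma 1.

Extend the inverse of $R_s|_{Z_\rho(s)}$ coordinatewise to a $\Lambda_0$-Lipschitz map $\Phi_s$ with values in $[0,1]^n$. If $Z_\rho(s)$ is empty, take $\Phi_s=0$.

Given $x$, move its mass outside $S$ onto types of $S$ in the same populations. This gives $\hat x\in X_S$ with $|x-\hat x|\le\sigma(x)$. If the bracket in (10) is below a small constant depending only on $\delta,\rho,C,L$, then $\hat x\in Z_\rho(s)$. In that case

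$$|x-\Phi_s(b)|\le\sigma(x)+\Lambda_0\big(|R_s(x)-b|+(C+L)\sigma(x)\big).$$

In the remaining case, (10) holds for large $\Lambda$ because its left side is at most $1$. ∎

### C. The Storage Effect

Fix $\varepsilon\in(0,1/2]$ and assume $c\le\varepsilon$. Let $M$ be the largest index with $C_M\ge\varepsilon$, so that $1\le M<N$ and $C_M<2\varepsilon$. Write $\beta=b^M$ for the inflow from the slowest compartments.

Along a positive solution, and for a Lipschitz weight $\psi:\mathbb R^n\to[0,1]$, define

$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_1^Tf\,dt,\qquad \|f\|_\psi=\langle\psi(\beta)|f|\rangle.$$

Both are subadditive. We write $o(1)$ for a quantity that tends to zero as $N\to\infty$, with $\varepsilon$, $\psi$, and the other auxiliary constants fixed. It is always uniform over positive solutions and compartment indices.

The next lemma says that a type cannot keep a growth advantage much above $C_k$ while the state is nearly constant on the time scale of compartment $k$. This holds however rare the type is, and it needs neither H1 nor H2.

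*Lemma 3:* For every type $a$, we have $\langle x_a/\beta_a\rangle\le1/\varepsilon$. For $1\le k\le M$,

$$\|(G(x)-C_k)_+\|_\psi\le2nL\,\|e^k\|_\psi+o(1).\tag{11}$$

*Proof:* Fix $a$, and put $y^0=x$ and $q_l=y^l_a/\beta_a$. The vector $(y^0_a,\dots,y^N_a)$ solves a linear system with bounded coefficients whose off-diagonal part is constant, nonnegative, and irreducible. Its unit-time transition matrices therefore have entries bounded above and away from zero. So each $\log q_l$ is bounded on $t\ge1$, by a constant that may depend on $N$.

We first obtain average bounds independent of $N$. For $l\ge1$, we have $\frac d{dt}\log y^l_a=\lambda_l(x_a/y^l_a-1)$ and $y^l_a\le1$. Hence $\langle x_a/y^l_a\rangle\le1$. Since $\beta_a/C_M$ is the mean of the $y^l_a$ with $l>M$, convexity gives

$$\langle q_0\rangle\le1/C_M\le1/\varepsilon.$$

Next, $-\lambda_M\beta_a/4\le\dot\beta_a\le\lambda_Mx_a$. For $1\le l\le M$, this gives

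$$\dot q_0\ge1-(L+C)q_0-q_0^2,$$
$$\lambda_l(q_0-q_l-q_0q_l)\le\dot q_l\le\lambda_l\big(q_0-\tfrac34q_l\big).$$

The lower bounds show that eventually $q_0\ge1/(2C)$, and then that eventually $q_l\ge1/(4C)$. The upper bound gives $\langle q_l\rangle\le2/\varepsilon$. Therefore

$$\langle|\log q_l|\rangle\le\log(4C)+2/\varepsilon,\qquad 0\le l\le M.\tag{12}$$

Now set $V=\sum_{l=0}^k4^l\log y^l_a$. Because $4^l\lambda_l=c$,

$$\dot V\ge g_a(x)-C+c\sum_{l=1}^k\Big(\frac{y^l_a}{x_a}+\frac{x_a}{y^l_a}-1\Big)\ge g_a(x)-C_k.\tag{13}$$

Write $V=U+W\log\beta_a$, where $U=\sum_{l=0}^k4^l\log q_l$ and $W=\sum_{l=0}^k4^l\le2c/\lambda_k$. Put

$$u=g_a(y^k)-C_k,\qquad \chi=\psi(\beta)\min\{1,u_+/\sqrt c\}.$$

By (6), $|\dot\chi|\le\lambda_k(c\operatorname{Lip}\psi+L/\sqrt c)$. Since $\chi U$ is bounded, integration by parts and (12) give

$$\langle\chi\dot U\rangle\le2c\,\big(c\operatorname{Lip}\psi+L/\sqrt c\big)\big(\log(4C)+2/\varepsilon\big)=o(1).$$

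The function $\dot\beta_a/\beta_a+\lambda_M$ is nonnegative, and $\log\beta_a$ is bounded above. Thus

$$W\langle\chi\dot\beta_a/\beta_a\rangle\le W\langle\dot\beta_a/\beta_a+\lambda_M\rangle\le W\lambda_M\le2c.$$

Together with (13), these estimates yield $\langle\chi\,(g_a(x)-C_k)\rangle\le o(1)$. Finally, $|g_a(x)-g_a(y^k)|\le L|e^k|$, so

$$\psi(\beta)(g_a(x)-C_k)_+\le\chi\,(g_a(x)-C_k)+\sqrt c+2L\psi(\beta)|e^k|.$$

Averaging and summing over $a$ proves (11). ∎

### D. Proof of Theorem 1(a)

We first consider times at which the types split into a well-supplied group and a much rarer group. Fix a support $S$ and numbers $\delta>\delta'>0$. Choose a Lipschitz weight $\psi$ that equals $1$ on

$$\{\beta:\ \beta_a\ge\delta\text{ on }S,\ \ \beta_a\le\delta'\text{ off }S\}\tag{14}$$

and vanishes unless $\beta_a\ge\delta/2$ on $S$ and $\beta_a\le2\delta'$ off $S$. By Lemma 3,

$$\|\sigma(x)\|_\psi\le2n\delta'/\varepsilon.$$

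Apply Lemma 2 with $\delta/2$ in place of $\delta$, and put $\xi^j=\Phi_{C_j}(b^j)$ for $1\le j\le M$. Since $b^j\ge\beta$, inequality (10) applies wherever $\psi(\beta)>0$.

Its last term satisfies

$$(G(x)-C_j-\rho)_+\le\frac c\rho\sum_{k=1}^j(G(x)-C_k)_+.$$

To see this, suppose the left side is positive. Then $C_j+\rho<L\le C-1$, so $cj>\rho+1$. At least $\rho/c$ indices $k\in[1,j]$ then have $C_k\le C_j+\rho$, and each contributes at least the left side to the sum.

By (7), $\|\dot x\|_\psi\le c$. Combining (5), (10), and (11) gives

$$\|x-\xi^j\|_\psi\le K\Big(c\sum_{k\le j}\|e^k\|_\psi+\delta'\Big)+o(1).\tag{15}$$

Here $K$ depends on $\varepsilon$ and $\delta$, but not on $\delta'$ or $N$. We take the same $K$ for all supports.

Multiply (8), with $\xi=\xi^j$, by $\psi(\beta)/\lambda_j$, and integrate by parts. By (6),

$$\|y^j-\xi^j\|_\psi\le\|x-\xi^j\|_\psi+\Lambda c+c\operatorname{Lip}\psi.$$

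Thus $\|e^j\|_\psi\le2\|x-\xi^j\|_\psi+o(1)$. From (15) and (9),

$$\|e^M\|_\psi\le\Gamma(\delta)\,\delta'+o(1),\tag{16}$$

where $\Gamma(\delta)$ is independent of $S$, $\delta'$, and $N$.

We now cover all times. Put $\delta_0=\varepsilon/n$, and choose $\delta_0>\delta_1>\dots>\delta_{n+1}>0$ successively so that

$$\Gamma(\delta_\ell)\,\delta_{\ell+1}\le\frac{\varepsilon}{(n+1)2^n}.$$

These choices precede the choice of $N$. At each time, one of the $n+1$ intervals $(\delta_{\ell+1},\delta_\ell)$ contains no coordinate of $\beta$. The set $S=\{a:\beta_a\ge\delta_\ell\}$ is a support, because $\beta$ sums to $C_M\ge\varepsilon$ in each population.

So $\beta$ always lies in one of at most $(n+1)2^n$ fixed sets of the form (14). Summing (16) over these sets gives $\langle|e^M|\rangle\le\varepsilon+o(1)$. Now (11), with $\psi\equiv1$ and $k=M$, gives

$$\langle G(x)\rangle\le2\varepsilon+2nL\varepsilon+o(1).$$

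Since $\varepsilon$ is arbitrary, part (a) follows. ∎

### E. Proof of Theorem 1(b)

To pass from average accuracy to convergence, we need a basin of attraction that does not shrink with $N$.

*Lemma 4:* Suppose $F(x^*)=0$ and $DF(x^*)$ has no eigenvalue in $[0,\infty)$. There is $\eta>0$ such that, for all large $N$, the point $(x^*,\dots,x^*)$ is locally exponentially stable and attracts every solution with

$$\theta:=\max\big\{|x(0)-x^*|,\ \max_k|y^k(0)-x^*|\big\}\le\eta.$$

*Proof:* Translate $x^*$ to the origin in all compartments. This preserves (5)–(8). Write $F(x)=Hx+r(x)$, where $H=DF(x^*)$ and $r(x)=o(|x|)$. The operators $(s-H)^{-1}$, $s\ge0$, have a common bound $\Lambda$. Put $\xi^j=(C_j-H)^{-1}b^j$.

Let $\|\cdot\|$ be the supremum over $[0,T]$, and let $E=\max_k\|e^k\|$. Equations (5)–(8) give

$$\|x-\xi^j\|\le\Lambda\Big(\|r\|+\|\dot x\|+c\sum_{k\le j}\|e^k\|\Big),$$
$$\|\dot x\|\le(L+2C)\theta+cE,$$
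$$\|y^j-\xi^j\|\le(1+\Lambda C)\theta+\|x-\xi^j\|+\Lambda cE.$$

By (9), $E\le\Gamma(\theta+\|r\|+cE)$, with $\Gamma$ independent of $N$ and $T$. For large $N$, we have $\Gamma c\le1/2$, and the last term can be absorbed. Since $\xi^N=0$, the first inequality then gives

$$\|x\|\le K(\theta+\|r\|),\tag{17}$$

with $K\ge1$ independent of $N$ and $T$.

Choose $\eta_1>0$ so that $|r(x)|\le|x|/(2K)$ for $|x|\le\eta_1$, and take $\eta<\eta_1/(2K)$. As long as $|x|\le\eta_1$, inequality (17) gives $|x|\le2K\theta<\eta_1$. Hence this bound holds for all time.

Repeat the calculation with $\limsup_{t\to\infty}$ in place of the supremum. The initial terms disappear, leaving $\limsup|x|\le\frac12\limsup|x|$. Thus $x\to0$, and consequently every $y^k\to0$.

The same argument with $r=0$ shows that every solution of the linearization tends to zero. This gives exponential stability. ∎

Now let $x^*$ be a regular equilibrium. It is isolated, so it is unique by Lemma 1. Either hypothesis excludes positive real eigenvalues of $J(x^*)$. The other eigenvalues of $DF(x^*)$ are nonpositive, and regularity excludes zero. So Lemma 4 applies.

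By compactness, $|x-x^*|\le\eta/4+K'G(x)$ on $X$ for some $K'$. By part (a), for all large $N$, every positive solution has $\langle|x-x^*|\rangle<\eta/2$.

We finish with the record-time argument of Pliss [22]. The function $t\mapsto\int_0^t(|x-x^*|-\eta/2)$ tends to $-\infty$, so it attains its running minimum at arbitrarily large times $t$. At such a time,

$$\int_{t-u}^t|x-x^*|\le\eta u/2\qquad\text{for all }0\le u\le t.$$

In particular, $|x(t)-x^*|\le\eta/2$. Integration by parts against the decreasing kernel $\lambda_ke^{-\lambda_ku}$ gives

$$|y^k(t)-x^*|\le e^{-\lambda_kt}+\int_0^t\lambda_ke^{-\lambda_ku}|x(t-u)-x^*|\,du\le e^{-\lambda_kt}+\eta/2.$$

For a large enough such $t$, the whole state lies in the basin of Lemma 4. ∎

### F. Application to the Examples

Consider replicator dynamics at a state $x$ with support $S$, and let $s>\max_{a\in S}g_a(x)$. For $a\in S\cap I_i$, put

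$$d_a=\frac{s-g_a(x)}{x_a}=\frac{\mu_i-P_a(x)}{x_a}>0,$$

where $\mu_i$ is $s$ plus the average payoff in population $i$. Let $D=\operatorname{diag}(d_a)$, with zeros off $S$. Differentiating (1) shows that $s$ is an eigenvalue of $J(x)$ exactly when $(D-DP(x))v$ is orthogonal to $T_S$ for some nonzero $v\in T_S$.

*Contractive Games:* If $v^{\mathsf T}DP(x)v\le0$ for all tangent vectors $v$, no such vector exists, and H1 holds. This covers the two-player rock-paper-scissors example, which is zero-sum and has a regular equilibrium [3].

For the other examples, let $P(x)=Ax+r$. Choose one reference type of $S$ in each population. Let $B_S$ be the basis matrix of $T_S$ whose columns are the unit vectors of the other types minus those of their reference types. Define

$$\Delta_S=\det(-B_S^{\mathsf T}AB_S),$$

with $\Delta_S=1$ when $T_S=\{0\}$. Row and column operations show that

$$\Delta_S=\det\begin{pmatrix}-A_{SS}&E_S\\-E_S^{\mathsf T}&0\end{pmatrix},$$

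where $E_S$ is the incidence matrix of types in $S$ and populations. This bordered determinant vanishes for a set that misses a population. Expanding in the diagonal entries $d_a$ therefore gives

$$\det\big(B_S^{\mathsf T}(D-A)B_S\big)=\sum_{\text{supports }S'\subseteq S}\Delta_{S'}\prod_{a\in S\setminus S'}d_a.\tag{18}$$

H1 holds if (18) is always positive. An interior equilibrium is regular if $\Delta_S\ne0$ for the full support.

*Jordan's Game:* Here $\Delta_S$ equals $1$ if no player mixes, $8$ if all do, and $0$ otherwise. So (18) is positive.

*Shapley's Game:* Put $u_i=p_i/(\mu_1-q_i)$ and $v_i=q_i/(\mu_2-p_{i-1})$ on the support, and set them to zero elsewhere. After division by $\prod_{a\in S}d_a$, expression (18) becomes

$$\sum_{i,j}u_iv_j+\sum_{\rm cyc}u_1u_2(2v_1v_2+2v_2v_3-v_3v_1)+9u_1u_2u_3v_1v_2v_3.$$

Suppose $u_1u_2v_3v_1>0$. Then $\mu_1>q_1$ and $\mu_2>p_2$, so

$$\mu_1u_2=p_2+q_2u_2\le\mu_2(1+u_2v_2),$$
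$$\mu_2v_1=q_1+p_3v_1\le\mu_1(1+u_3v_1).$$

Multiplying these gives

$$u_1u_2v_3v_1\le u_1v_3(1+u_2v_2)(1+u_3v_1),$$

which also holds when the left side is zero. Summing cyclically shows that the determinant expression is at least $\sum_iu_i(v_i+v_{i+1})$. This is positive if any negative term is present. If none is present, the expression is at least $\sum_{i,j}u_iv_j>0$.

*Single Population Rock-Paper-Scissors:* Let $0<\alpha\le1/2$ and $w=1-\alpha$. On the edge $\{1,2\}$, expression (18) equals $d_1+d_2-\alpha$. It is positive because

$$d_2>(P_1-P_2)/x_2=w+x_1/x_2>\alpha.$$

The other edges are symmetric. In the interior, (18) equals

$$\sum_{\rm cyc}d_3(d_2-\alpha)+3(1+w+w^2).$$

The inequality $\mu_1>P_1$ gives $\alpha-d_2\le\min\{\alpha,(1+w)x_3/x_2\}$. If $d_2<\alpha$, then $\mu_1<P_2+\alpha x_2$, so $d_3\le w+(1+\alpha)x_2/x_3$. Hence

$$d_3(\alpha-d_2)\le w\alpha+(1+\alpha)(1+w)\le5/2.$$

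The constant term is at least $21/4$, so it outweighs two negative terms. If all three terms are negative, each is at least $-\alpha^2$. In both cases (18) is positive.

In these three games, the full-support determinants are $8$, $9$, and $3(1+w+w^2)$, so the equilibria are regular. Theorem 1(b) now proves the claims of Section IV.

## VI. COUNTEREXAMPLES

Although derivative action and dormancy agree to first order, the former cannot replace the latter in Theorem 1. Consider

$$\dot x_a=x_a\big(\pi_a-x^{\mathsf T}\pi\big),\qquad \pi=P(x)+\dot h,\qquad |h(t)-h(0)|\le K.\tag{19}$$

For the game (4), anticipatory replicator dynamics have this form with $h=\gamma P(v)$. So do the higher-order replicator dynamics of [1], [2], for any stable payoff filter with initial state in a fixed bounded set.

*Theorem 2:* Consider the game (4) with $0<\alpha<1$. For every $K$, there is $\delta>0$ such that every interior solution of (19) with $\min_ax_a(0)<\delta$ satisfies $\min_ax_a(t)\to0$.

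*Proof:* We use a piecewise linear function suggested by the Shapley polygon of [9]. Let

$$\zeta(t)=\log x(0)+\int_0^tP(x),\qquad \omega=\max_a\zeta_a-\min_a\zeta_a.$$

Then $x_a\le\exp(2K+\zeta_a-\max_b\zeta_b)$. With $\kappa=\alpha/12$, define

$$V_a=\zeta_a+\kappa(\zeta_{a+1}-\zeta_{a-1})-\tfrac13\sum_b\zeta_b,\qquad V=\max_aV_a.$$

We have $\omega/4\le V\le2\omega$.

Suppose $V=V_1$. The inequality $V_1\ge V_3$ reads

$$(1-\kappa)(\zeta_1-\zeta_3)+2\kappa(\zeta_2-\zeta_3)\ge0.$$

Let $d$ be the larger of these two differences. Then $d\ge0$, and the smaller is at least $-d/(2\kappa)$. Thus $d\ge\kappa\omega$, and $x_3\le e^{2K-\kappa\omega}$. Since $\sum_aP_a=-\alpha$,

$$\dot V_1\ge-x_3-2\kappa+\alpha/3.$$

By cyclic symmetry, $\dot V\ge\alpha/6-e^{2K-\kappa V/2}$ almost everywhere. For small $\delta$, the value $V(0)$ is large, and then $\dot V\ge\alpha/12$ for all time. Hence $\omega\to\infty$ and $\min_ax_a\to0$. ∎

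The difference between the models concerns rare types. Derivative action changes accumulated payoffs by only a bounded amount. A seed bank limits the long-run rate at which any type can decline to $\lambda_N$.

Dormancy has limits of its own. If $DF(x^*)$ has a real eigenvalue $\mu>0$, then

$$s+\sum_k\frac{c_ks}{s+\lambda_k}=\mu$$

has a positive root, which is an eigenvalue of the linearization of (2). No seed bank stabilizes such an equilibrium. This is the obstruction already found in [2], [3], [13].

## VII. MATRIX GAMES WITH ARBITRARY BASELINE FITNESS

Fix an $n\times n$ interaction matrix $A$, and consider replicator dynamics with $P(x)=Ax+r$. This includes single population, bimatrix, and polymatrix games. The vector $r$ lists the baseline fitnesses. When $r$ varies, the eigenvalue condition leads to an exact characterization.

*Theorem 3:* The following are equivalent.

1. $\Delta_S\ge0$ for every support $S$.
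2. For almost every $r$, the game has a unique Nash equilibrium.
3. For almost every $r$, there is a seed bank under which all positive solutions of (2) converge to one common limit.

When these hold, then for almost every $r$ the graded bank (3), with $C\ge L+1$ and $N$ sufficiently large, drives all positive solutions to the Nash equilibrium.

The equivalence of the first two statements parallels the theory of $P$- and $P_0$-matrices [6]. The new content is the dynamical statement.

*Proof:* For almost every $r$, all equilibria are regular. To see this, fix a support $S$. An equilibrium with this support solves

$$-A_{SS}x_S+E_S\mu=r_S,\qquad E_S^{\mathsf T}x_S=\mathbf 1.$$

If $\Delta_S=0$, this system is solvable only for $r$ in a proper affine subspace, since $E_S^{\mathsf T}$ is onto. If $\Delta_S\ne0$, then $J(x)$ is nonsingular and $r_S$ determines $x$. A tie $g_a(x)=0$ with $a\notin S$ then restricts $r$ to a hyperplane.

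*1 implies 3.* Every term of (18) is nonnegative, and the terms with one type per population are positive. So H1 holds for every $r$. Theorem 1(b) gives statement 3 and the final assertion.

*3 implies 2.* It suffices to show that, under any seed bank, each regular equilibrium $x^*$ is the limit of a positive solution. For a type $a$ absent from $x^*$, the coordinates $(x_a,y^1_a,\dots,y^N_a)$ obey a closed linear system to first order. Its matrix is irreducible, has nonnegative off-diagonal entries, and has row sums $g_a(x^*),0,\dots,0$. Since $g_a(x^*)<0$, it is Hurwitz.

The stable subspace of the full linearization therefore projects onto the coordinates of all absent types. So the local stable manifold contains a state with every coordinate positive.

*2 implies 1.* We use the index theorem: if all equilibria are regular, the signs of $\det(-DF)$ at these equilibria sum to $1$ (see [17]). This is the Poincaré–Hopf theorem applied to the inward-pointing field $F(x)+\mu(z-x)$, with $z$ interior and $\mu>0$ small.

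Suppose $\Delta_S<0$. Choose $x$ with support $S$, and choose $r$ so that $P_a(x)=0$ on $S$ and $P_a(x)=-1$ off $S$. Then $x$ is a regular equilibrium, and $\det(-DF(x))$ has the sign of $\Delta_S$. This equilibrium persists for nearby $r$. For almost all such $r$, the index theorem gives at least two further equilibria, contradicting statement 2. ∎

Shapley's game and the game (4) have supports with $\Delta_S<0$. Theorem 1 therefore also reaches games whose equilibrium ceases to be unique when baseline fitnesses change.

## VIII. CONCLUDING REMARKS

Dormancy gives a population the local benefits of anticipation without any forecast. When it is spread over enough time scales and H1 or H2 holds, it brings every positive solution to the equilibrium, provided that equilibrium is regular. This includes a game in which no derivative action converges globally.

For an individual game, we have proved only that H1 and H2 are sufficient. Both fail on the edges of (4) when $1/2<\alpha<1$, and we do not know whether some seed bank converges globally in that range. It also remains open how few compartments suffice in the classical examples. The answer would determine how relevant the mechanism is to real seed banks.
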